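\documentclass[aps,pre,onecolumn,showpacs]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Least delay and number of stable synchronized states for Kuramoto oscillators with time-delayed positive and negative couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\pacs{05.45.Xt, 02.30.Ks}

\begin{abstract}
Synchronization of identical Kuramoto oscillators with delayed positive and negative sinusoidal couplings has been analyzed through states that rotate uniformly. Here we ask how far that analysis extends when the two delays are arbitrary. If the negative coupling is $c>1$ times as strong as the positive coupling $k$, we prove that unequal phases cannot converge to complete synchrony while both delays are below $\arccos(1/c)/(|\omega_0|+k\sqrt{c^2-1})$, where $\omega_0$ is the natural frequency. This bound is sharp. We then count synchronized states in terms of $M$, the total coupling magnitude times the longer delay. At most $9M+4$ rotate uniformly, and no others have periodic frequency if the delays are equal or one vanishes. In contrast, for large $M$ we construct parameters, with weak positive coupling and delays in a ratio close to $1:2$, for which at least $\exp[M/(\ln M)^{C}]$ completely synchronized states are exponentially stable. Each stores a binary word in the directions of its phase slips. Among states distinguishable at a fixed phase resolution, the exponent is optimal up to the logarithmic factor.
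\end{abstract}
\maketitle

{\it Introduction.} In the Kuramoto model~\cite{Kuramoto}, identical oscillators with attractive global coupling have a single completely synchronized state. Delay changes this in two ways. It can let a repulsive interaction synchronize the population, and it can make several synchronized states coexist~\cite{Schuster}. Two quantitative questions follow: how little delay is enough, and how many states can a given delay hold?

Yeung and Strogatz~\cite{Yeung} found the stability boundaries of uniform rotation for one delayed mean field, and Earl and Strogatz~\cite{Earl} carried the criterion over to networks. Wu and Dhamala~\cite{Wu} introduced the model studied here, in which a positive and a negative mean field each have their own delay. They obtained exact boundaries for equal delays and for instantaneous negative coupling, and observed that dominant negative coupling requires some delay for synchronization. The case of instantaneous positive coupling is included in Ref.~\cite{Wu2}. These results concern states $\theta_i=\Omega t$, whose number grows at most linearly with the delay. The reappearance of periodic solutions, studied by Yanchuk and Perlikowski~\cite{Yanchuk}, also gives linear growth.

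Larger numbers of states are of interest as memories, particularly in neuronal loops~\cite{Foss}. Klinshov and colleagues~\cite{Klinshov} found exponentially many jittering regimes in an oscillator with pulsatile delayed feedback and a steep phase response. Without delay, Kuramoto networks on special graphs have a number of locked states that is exponential in the number of oscillators~\cite{Ogranovich}. Phase kinks carry bits in delayed lasers, where an injected signal provides a phase reference~\cite{Garbin,Munsberg}, and antiperiodic regimes can arrest coarsening in delayed bistable systems~\cite{Javaloyes}. A completely synchronized Kuramoto population has no pulses, no spatial structure and no reference phase. We know of no earlier proof of faster than linear growth in this setting.

In this work we find the least delay that permits complete synchronization under dominant negative coupling, over all pairs of delays and all synchronized motions. We then show that uniform rotations exhaust the synchronized states in the cases solved in Refs.~\cite{Wu,Wu2}, whereas for suitable unequal delays they are outnumbered by almost exponentially many other stable states. The construction draws on the representation of a long delay as a spatial ring~\cite{Giacomelli} and on the idea of kinks as bits~\cite{Garbin}.

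{\it Methods and results.} The model of Ref.~\cite{Wu} with sinusoidal coupling is
\be\label{model}
\dot\theta_i=\omega_0+\frac{k_1}{N_1}\sum_{j=1}^{N_1}\sin(\theta_j(t-\tau_1)-\theta_i)
+\frac{k_2}{N_2}\sum_{j=N_1+1}^{N}\sin(\theta_j(t-\tau_2)-\theta_i),
\ee
where $N=N_1+N_2$, $N_1,N_2\ge1$, $k_1=k>0$ and $k_2=-ck<0$. We put
\[
\tau=\max(\tau_1,\tau_2),\qquad \bar k=k_1+|k_2|,\qquad M=\bar k\tau .
\]
A completely synchronized solution $\theta_i=\theta$ obeys
\be\label{sync}
\dot\theta=\omega_0-k_1\sin\chi_1-k_2\sin\chi_2,\qquad \chi_l(t)=\theta(t)-\theta(t-\tau_l).
\ee
Small differences between oscillators decay at the instantaneous rate
\be\label{rate}
k_1\cos\chi_1+k_2\cos\chi_2 .
\ee
For $\theta=\Omega t$, positivity of (\ref{rate}) is the criterion of Ref.~\cite{Wu}.

A {\it synchronized state} is a solution of (\ref{sync}) with periodic or constant $\dot\theta$, up to shifts of time and phase. It is {\it stable} if the set of its shifted copies is locally exponentially attracting in the full system (\ref{model}). Two states $\theta,\tilde\theta$ are {\it distinguishable} if, for every $t_0$, the real function $\theta(t)-\tilde\theta(t+t_0)$ varies by more than $2$ radians on every interval of length $\tau$.

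The results are arranged as follows. In (a) we derive the least delay, and in (b) we bound the number of states from above. The lower bound on that number takes three steps: we construct a periodic train of phase slips in (c), analyze its stability in (d), and reverse its slips independently in (e).

{\it (a) Least delay for synchronization.}

{\bf Theorem 1.} {\it Let $c>1$ and
\[
\tau_*=\frac{\arccos(1/c)}{|\omega_0|+k\sqrt{c^2-1}} .
\]
If $\tau<\tau_*$, a solution of (\ref{model}) whose phase differences all tend to zero modulo $2\pi$ already has equal phases modulo $2\pi$ at $t=0$. There are delays with $\tau$ arbitrarily close to $\tau_*$ for which a stable synchronized state exists.}

{\it Proof.} Put $\chi_*=\arccos(1/c)$ and $\ell=c\sin\chi_*/\chi_*=\tan\chi_*/\chi_*$, so that $\ell\ge\max(1,2c/\pi)$. We claim that
\be\label{ineq}
|c\sin\chi_2-\sin\chi_1|\le\ell X\quad\text{if}\quad X\ge\max(\chi_*,|\chi_1|,|\chi_2|,|\chi_1-\chi_2|).
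\ee
By oddness we may drop the absolute value on the left. For $X\ge\pi$ the claim follows from $c+1\le\ell\pi$. For $X<\pi$, the tangent to $c\sin y$ at $\chi_*$ has slope one, so concavity gives
\[
c\sin\chi_2-\sin\chi_1\le(\ell-1)\chi_*+\max(\chi_2,0)+\max(-\chi_1,0)\le\ell X .
\]

Now let $\tau<\tau_*$ and let the phase differences tend to zero. Then $\theta_1$ satisfies (\ref{sync}) with an error $o(1)$. With $W=\limsup|\dot\theta_1|$, each of $|\chi_1|,|\chi_2|,|\chi_1-\chi_2|$ is at most $W\tau+o(1)$. If $W\tau\ge\chi_*$, then (\ref{ineq}) gives
\[
W\le|\omega_0|+k\ell W\tau\le W\tau/\tau_*<W,
\]
which is impossible. Hence $W\tau<\chi_*$, and (\ref{rate}) is at most $k(1-c\cos W\tau)+o(1)$, which is eventually bounded above by a negative constant. A small nonzero difference $\theta_i-\theta_1$ would therefore grow, so the differences must vanish at large times. All oscillators solve the same ordinary differential equation in the common mean field, so the differences also vanish at $t=0$.

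For sharpness we use the states considered in Ref.~\cite{Wu2}. By reflection assume $\omega_0\ge0$. Take $\chi_*<\chi<\pi/2$, $\Omega=\omega_0+ck\sin\chi$, $\tau_1=0$ and $\tau_2=\chi/\Omega$. Then $\theta=\Omega t$ solves (\ref{sync}) and (\ref{rate}) is positive. The remaining characteristic equation is $\lambda=ck\cos\chi\,(1-e^{-\lambda\tau_2})$. Since $ck\tau_2\cos\chi\le\chi\cot\chi<1$, its only root with $\re\lambda\ge0$ is a simple zero. Finally, $\tau_2\to\tau_*$ as $\chi\to\chi_*$. $\square$

{\it (b) Upper bounds on the number of synchronized states.}

{\bf Theorem 2.} {\it (i) At most $9M+4$ synchronized states rotate uniformly. If $\tau_1=\tau_2$ or $\tau_1\tau_2=0$, there are no other synchronized states. (ii) For any delays, a family of pairwise distinguishable states has at most $3^{2M+1}$ members.}

{\it Proof.} (i) The frequencies are real zeros of $\Omega-\omega_0+k_1\sin\Omega\tau_1+k_2\sin\Omega\tau_2$. They lie within $3\bar k$ of $\omega_0+2\bar k$. This entire function has modulus at least $\bar k$ at that point, and at most $9\bar ke^{6M}$ on the circle of radius $6\bar k$ around it. Jensen's formula allows at most $(6M+\ln9)/\ln2$ such zeros.

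In the stated special cases $\dot\theta=g(\chi)$ with $\chi=\theta(t)-\theta(t-\tau)$. Thus $\dot\chi=g(\chi(t))-g(\chi(t-\tau))$, an equation of Cooke--Yorke type~\cite{Cooke}. Integrating over a period gives $\int\dot\chi^2=2\int g(\chi)\dot\chi=0$, so $\dot\theta$ is constant.

(ii) The function $\theta(t)-\theta(0)-\omega_0t$ has Lipschitz constant $\bar k$. Record the integer part of twice its value at the times $j/(2\bar k)$, $1\le j\le\lceil2M\rceil$. Successive entries differ by at most one, so there are at most $3^{2M+1}$ records. For two states with the same record, these functions differ by less than $1$ on $[0,\tau]$, and the states are not distinguishable. $\square$

{\it (c) A periodic train of phase slips.} Our main result is that the exponent in (ii) is nearly attained.

{\bf Theorem 3.} {\it There is a constant $C_0$ with the following property. For every sufficiently large $M_0$ there is a nonempty open set of parameters $(\omega_0,k_1,k_2,\tau_1,\tau_2)$, with $c>1$ and $M\le M_0$, on which (\ref{model}) has at least
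\[
\exp[M_0/(\ln M_0)^{C_0}]
\]
stable, pairwise distinguishable synchronized states, for all $N_1,N_2\ge1$.}

The mechanism is as follows. The strong negative coupling circulates the phase profile around a ring of length about $\tau_2$. The weak positive coupling ties opposite points of the ring together, which creates localized slips of $\pm\pi$. Slips of opposite directions would ordinarily attract and annihilate. However, a slip of either direction raises the local frequency, and the resulting phase gradient pushes the other slips away. The slips therefore form a stable lattice whatever their directions.

Let $A$ be a large absolute constant and let $d$ be large in terms of $A$. Take an even $n$ with $2\le n\le e^{\sqrt d}$, and
\[
L=nd,\qquad d^{-A}\le\gamma\le2d^{-A},\qquad\eps=d^{-4A}.
\]
Constants $C$ are independent of $A,d,n$. We write $\Ot(y)$ for a quantity bounded by $d^Cy$, so $\Ot(\gamma)$ is small once $A$ is large. A quantity is {\it moderate} if it is at most $e^{C\sqrt d}$ and {\it negligible} if it is at most $e^{-d/C}$. Thus $L$ and $1/\eps$ are moderate, and a moderate multiple of a negligible quantity is negligible.

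Let $F(y)=\sin y+\gamma(1-\cos y)$ and $r=1+\eps\alpha/2$. We first solve the pair of equations
\be\label{pair}
\mathcal N(u_\pm)+\tfrac12\sin(u_\pm-u_\mp)=\mu,\qquad
\mathcal N(u)=\frac2{\eps^2}\big[\eps u'-F(u(x+\eps r)-u(x))\big],
\ee
for $u_\pm=\psi\pm\phi$ and two constants $\mu$ and $\alpha$, with $|\alpha|\le1$. With $\partial=d/dx$, define
\[
D=\frac2{\eps^2}(1+\eps\partial-e^{\eps\partial}),\qquad
Y=\frac2{\eps^2}(e^{\eps r\partial}-e^{\eps\partial}),\qquad
\delta=\frac{e^{\eps r\partial}-1}{\eps}=\partial-\frac\eps2(D-Y).
\]
Then $\mathcal N(u)=Du-Yu-Q(\delta u)$, where $Q(y)=2\eps^{-2}[F(\eps y)-\eps y]=\gamma y^2+O(\eps|y|^3)$.

The Fourier symbol $m(q)$ of $D$ satisfies
\[
\re m\ge0,\qquad |m|\asymp\min(q^2,|q|/\eps),\qquad |m-q^2|\le C\eps|q|^3 .
\]
For periodic $w$ and $\|w\|_*=\|w\|_2+\|Dw\|_2$ it follows that
\be\label{symbols}
\|w\|_{H^1}+\|\delta w\|_{H^1}\le C\|w\|_*,\qquad\|Yw\|_2\le|\alpha|\,\|w'\|_2,\qquad
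\|(1+D)^{-1}-(1-\partial^2)^{-1}\|_{L^2\to H^1}\le C\eps .
\ee
This gives a {\it replacement rule}. Let $V:H^1\to L^2$ have norm $\Ot(1)$, possibly with finitely many additional scalar unknowns and equations. If $-\partial^2+V$ has an inverse of norm $\Ot(1)$, then so has $D+V$, with values in the $*$-norm. The two inverses differ by $\Ot(\eps)$ as maps into $H^1$. To see this, write $(D+V)(1+D)^{-1}=1+(V-1)(1+D)^{-1}$ and use a Neumann series.

On smooth functions, and up to errors of order $\eps$, the half sum and half difference of (\ref{pair}) read
\be\label{limit}
-\psi''-\alpha\psi'-\gamma(\psi'^2+\phi'^2)=\mu,\qquad
-\phi''-\alpha\phi'-2\gamma\psi'\phi'+\tfrac12\sin2\phi=0 .
\ee
Let $\phi_0$ solve $\phi_0'=(\sin^2\phi_0+\eta^2)^{1/2}$ with $\phi_0(0)=\pi/2$, where $\eta>0$ is fixed by $\phi_0(x+d)=\phi_0(x)+\pi$. Then $\eta$ is negligible. On $|x|\le d/2$, $\phi_0$ and its first few derivatives differ negligibly from those of $2\arctan e^x$; in particular $\phi_0'$ is negligibly close to $\sech x$.

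The operator $H=-\partial^2+\cos2\phi_0$ annihilates $\phi_0'>0$, so $H\ge0$. It also has the antiperiodic eigenfunction $\cos\phi_0$, with one zero per period and eigenvalue $1+\eta^2$. By the oscillation theorem for Hill's equation~\cite{Magnus}, all its $d$-periodic eigenvalues other than the simple zero exceed $1$.

Put $\rho=\phi_0'^2$ and let $\bar\rho$ be its mean, which is negligibly close to $2/d$. Define $d$-periodic functions $\psi_1\perp1$ and $\phi_2\perp\phi_0'$ by
\be\label{corr}
\psi_1''=\bar\rho-\rho,\qquad H\phi_2=2\psi_1'\phi_0' .
\ee
The second equation is solvable because $\psi_1'$ is odd and $\rho$ is even. Both functions and their first few derivatives are $\Ot(1)$.

{\bf Lemma 1.} {\it Equations (\ref{pair}) have a smooth solution, continuous in $\gamma$, with $\psi$ and $\phi-\phi_0$ of period $d$ and
\[
(\psi,\phi,\mu,\alpha)=(\gamma\psi_1,\ \phi_0+\gamma^2\phi_2,\ -\gamma\bar\rho,\ 0)+\Ot(\gamma^3),
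\]
where functions are measured in the $*$-norm over one period.}

{\it Proof.} By (\ref{limit}) and (\ref{corr}), the displayed approximation has residual $\Ot(\gamma^3)$ in $L^2$. We seek corrections $f\perp1$ to $\psi$ and $g\perp\phi_0'$ to $\phi$, together with corrections $\hat\mu,\hat\alpha$. By (\ref{symbols}) and $H^1\subset L^\infty$, throughout the ball of radius $\gamma^2$ the derivative of the equations is within $\Ot(\gamma)$ of
\[
(f,g,\hat\mu,\hat\alpha)\mapsto\big(Df-\hat\mu,\ (D+\cos2\phi_0)g-\hat\alpha\phi_0'\big).
\]
This map has an inverse of norm $\Ot(1)$, by the spectral gap of $H$ and the replacement rule. The uniform contraction principle gives the solution, and (\ref{pair}) itself gives smoothness. $\square$

In particular $|\delta u_\pm|\le2$, so $F'(\eps\delta u_\pm)=1+O(\gamma\eps)$. Exponential localization of the slips comes from a maximum principle.

{\bf Lemma 2.} {\it Let $\cG g=2\eps^{-2}[\eps g'-a(x)(zg(x+\eps r)-g)]+b(x)g$ on $I=[x_1,x_2]$, where $a$ is real, $|a-1|\le C\gamma\eps$, $|z|\le1$ and $\re b\ge1/2$. For complex $g\in C^1$ we have, on $I$,}
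\[
|g|\le\Theta:=2\sup_I|\cG g|+\big(e^{(x_1-x)/2}+e^{(x-x_2)/2}\big)\sup_{[x_1,x_2+1]}|g| .
\]

{\it Proof.} Let $\cG_0$ be $\cG$ with $z=1$ and $b=1/2$. Taylor expansion gives $\cG_0e^{\pm x/2}=(1/4+O(\gamma))e^{\pm x/2}>0$, so $\cG_0\Theta\ge\sup_I|\cG g|$. A positive maximum of $|g|-\Theta$ on $[x_1,x_2+1]$ would lie in the interior of $I$. At that point $|\cG g|\ge\re(\bar g\,\cG g)/|g|\ge\cG_0|g|>\cG_0\Theta$, a contradiction. $\square$

On $[(j-1)d,jd]$ put $\vartheta=\phi-j\pi$. At distance at least $d/8$ from $d\mathbb Z$, $\vartheta$ is small by Lemma 1. There the half difference of (\ref{pair}) has the form $\cG\vartheta=0$, with $z=1$, $b=\sin2\vartheta/(2\vartheta)$ and $a$ a mean value of $F'$. Lemma 2 and the equation show that
\be\label{local}
\vartheta,\ \vartheta',\ \vartheta''\ \text{ are negligible within distance $1$ of }\ \Gamma=\{x:\operatorname{dist}(x,d\mathbb Z)\ge d/4\}.
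\ee

We can now fix the parameters of the model:
\be\label{param}
k_1=\frac{\eps^2}4,\quad k_2=-\sqrt{1+\gamma^2},\quad\tau_1=\frac L\eps,\quad\tau_2=2\tau_1-r,\quad
\omega_0=\Omega+\gamma+\frac{\eps^2\mu}2,\quad\Omega=\frac{\pi-\arctan\gamma}r .
\ee
As $\gamma$ runs through its interval, $\Omega\tau_1$ varies continuously by more than $2\pi$. We choose $\gamma$ so that $\Omega\tau_1\in2\pi\mathbb Z$. Then $k_2\sin(y-\Omega\tau_2)=F(y)-\gamma$, and $\theta=\Omega t+u(\eps t)$ solves (\ref{sync}) exactly when
\be\label{scalar}
\frac2{\eps^2}\big[\eps u'-F(u(x-T)-u)\big]+\tfrac12\sin(u-u(x-L))=\mu,\qquad T=2L-\eps r .
\ee
For $2L$-periodic $u$ this is (\ref{pair}) with $u_+=u$ and $u_-=u(x-L)$.

{\it (d) Stability analysis of the train.} Linearize (\ref{scalar}) at a $2L$-periodic $u$, with a perturbation $e^{\lambda x}w(x)$ where $w$ has period $2L$. With $\sigma=4L\lambda/\eps^2$ and $z=e^{-\lambda T}$, the resulting operator on $w$ is
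\be\label{lin}
\frac2{\eps^2}\big[\eps(w'+\lambda w)-F'(\eps\delta u)(zw(x+\eps r)-w)\big]+\tfrac12\cos(u-u(x-L))\,\big(w-e^{-\lambda L}w(x-L)\big).
\ee
Write $u(x)=\psi+\phi$ and $u(x-L)=\psi-\phi$, and likewise $w(x)=f+g$ and $w(x-L)=f-g$. Then (\ref{lin}) becomes a matrix operator $\cL(\sigma)$ on $(f,g)$:
\be\label{blocks}
\begin{split}
&\cL_{11}=P+\tfrac12(1-e^{-\lambda L})\cos2\phi,\qquad\cL_{22}=P+\tfrac12(1+e^{-\lambda L})\cos2\phi,\\
&\cL_{12}=\cL_{21}=-\frac2{\eps^2}a_-(ze^{\eps r\partial}-1),\qquad P=\frac2{\eps^2}\big[\eps(\partial+\lambda)-a_+(ze^{\eps r\partial}-1)\big],
\end{split}
\ee
where $2a_\pm=F'(\eps\delta(\psi+\phi))\pm F'(\eps\delta(\psi-\phi))$.

In this part $\psi,\phi$ are those of Lemma 1, and $\cL$ acts on all $2L$-periodic pairs. The two symmetries put the orthogonal vectors $e_1=(1,0)$ and $e_2=(\psi',\phi')$ in the kernel of $\cL(0)$. For $\xi\in\mathbb C^2$ define
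\[
J(\sigma)\xi=\sigma^{-1}[\cL(\sigma)-\cL(0)](\xi_1e_1+\xi_2e_2),
\]
extended by continuity to $\sigma=0$.

{\bf Lemma 3.} {\it For $\re\sigma\ge0$, $|\sigma|\le d$, every $2L$-periodic pair $w\in C^1$ and every $\xi$,}
\be\label{key}
\|w\|_{C^1}+|\xi|\le e^{C\sqrt d}\big(\|\cL(\sigma)w+J(\sigma)\xi\|_\infty+|\langle w,e_1\rangle|+|\langle w,e_2\rangle|\big).
\ee

{\it Proof.} Let $\Pi$ be the orthogonal projection onto the span of $e_1,e_2$. It suffices to show that $\sigma\cL^{-1}$ and $(1-\Pi)\cL^{-1}$ exist and are moderate from $L^2$ to $H^1$ for $\sigma\ne0$. Indeed,
\[
\cL\big[(1-\Pi)w+\sigma^{-1}(\xi_1e_1+\xi_2e_2)\big]=\cL w+J\xi-\cL\Pi w,
\]
so these bounds control $\xi$ and $\|w\|_{H^1}$. The equation then controls $\|w'\|_\infty$, and the case $\sigma=0$ follows by continuity.

We have $z=1-\eps^2\sigma/2+\Ot(\eps^3)$ and $F'(\eps\delta u_\pm)=1+\gamma\eps\delta u_\pm+O(\eps^2)$. Lemma 1 and (\ref{symbols}) therefore give, from the $*$-norm to $L^2$,
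\be\label{expand}
\begin{split}
&\cL=D+\sigma+\operatorname{diag}(0,\cos2\phi_0)+\gamma V_1+\gamma^2V_2+\Ot(\gamma^3),\\
&V_1(f,g)=-2\phi_0'\,(g',f'),\qquad V_2(f,g)=-2\psi_1'\,(f',g')-(0,\,2\phi_2\sin2\phi_0\;g).
\end{split}
\ee
The operator $\cL_0=\sigma+\operatorname{diag}(-\partial^2,H)$ has an inverse of norm at most $1/|\sigma|$ on $L^2$. Together with the replacement rule this settles the range $d^{-2}\le|\sigma|\le d$.

For $|\sigma|\le d^{-2}$ we decompose into Bloch waves with $p\in(\pi/L)\mathbb Z$, $|p|\le\pi/d$. Thus $\partial$ is replaced by $\partial+ip$ and functions have period $d$. We allow all complex values in the polydisc $|\sigma|\le d^{-2}$, $|p|\le4/d$. The symbol estimates behind (\ref{symbols}) and (\ref{expand}) hold there too. Set
\[
B_1=d^{-1/2}(1,0),\qquad B_2=2^{-1/2}\Big(0,\ \sum_je^{-ip(x-jd)}\sech(x-jd)\Big).
\]
Up to negligible errors, these are eigenvectors of $\cL_0$ with eigenvalues $\sigma+p^2$ and $\sigma$, and their dual vectors are $B_l(-p)$.

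Border $\cL$ with the two columns $B_l(p)$ and the two rows $w\mapsto\int w\cdot B_l(-p)$. For $\cL_0$ the bordered operator has an inverse of norm $\Ot(1)$. In the first component this follows from $|\sigma+(p+q)^2|\ge d^{-2}$ for nonzero $q\in(2\pi/d)\mathbb Z$. In the second it follows from the gap of $H$, since $p$ and $\sigma$ are small. By (\ref{expand}) and the replacement rule, the same holds for $\cL$.

Call the $2\times2$ corner of the bordered inverse $-Z(\sigma,p)$. By the Schur complement formula~\cite{Sjostrand}, $\cL$ and $Z$ have kernels of equal dimension, and $\cL^{-1}=E+E_+Z^{-1}E_-$, where $E,E_\pm$ are the other three blocks. The matrix $Z$ is holomorphic, and it is real when $\sigma$ and $ip$ are real. Since $\cL(0)$ annihilates $e_1$ and $e_2$, we have exactly $Z(0,0)=0$.

We compute $Z$ to second order in $\gamma$, omitting negligible terms. Let $\hat\rho(\kappa)=\int_{\mathbb R}e^{-i\kappa x}\sech^2x\,dx$, so that $\hat\rho(0)=2$. The two matrix elements of $V_1$ between $B_2$ and the mode $d^{-1/2}(e^{iqx},0)$ are
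\[
-i\kappa\hat\rho(\kappa)/\sqrt{2d}\quad\text{and}\quad-2i\kappa\hat\rho(\kappa)/\sqrt{2d},\qquad\kappa=p+q .
\]
Differentiating the second equation of (\ref{corr}) and pairing it with $\phi_0'$ shows that the diagonal element of $V_2$ on $B_2$ is
\[
-\int(\phi_2\sin2\phi_0\;\phi_0'^2+\psi_1'\phi_0'\phi_0'')=\int\psi_1''\rho=\frac4d-\int\rho^2,
\]
with integrals over one period. Hence
\[
Z_{22}=\sigma+\gamma^2\Big[\frac4d-\int\rho^2+\frac1d\sum_{q\ne0}\frac{\kappa^2\hat\rho(\kappa)^2}{\sigma+\kappa^2}\Big]+\Ot(\gamma^3).
\]
Poisson summation gives $d^{-1}\sum_q\hat\rho(p+q)^2=\int\rho^2$, up to a negligible error. The bracket is therefore $[4-\hat\rho(p)^2]/d+\Ot(|\sigma|)$.

Because $Z(0,0)=0$, the Schwarz lemma improves each holomorphic error by a factor $\Ot(|\sigma|+|p|)$. We obtain
\[
Z=\begin{pmatrix}\sigma+p^2&-i\gamma p\hat\rho(p)/\sqrt{2d}\\-2i\gamma p\hat\rho(p)/\sqrt{2d}&\sigma+\gamma^2[4-\hat\rho(p)^2]/d\end{pmatrix}+\text{errors}.
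\]
The error is $\Ot(\gamma^2|\sigma|+\gamma^3|p|)$ in $Z_{22}$ and $\Ot(\gamma^2|\sigma|+\gamma^2|p|)$ in the other entries. With $v=2\gamma/\sqrt d$, multiplication gives
\be\label{det}
\det Z=\sigma^2+p^2\sigma+v^2p^2+R,\qquad R=\Ot(\gamma)\,(|\sigma|^2+v^2|p|^2).
\ee
The principal part is the dispersion relation of damped sound with speed $v$ on the lattice of slips.

Let $\re\sigma\ge0$ and let $p\neq0$ be real. If $|p|\ge v/2$, both roots $\sigma_\pm$ of the principal part satisfy $\re\sigma_\pm\le-|\sigma_\pm|/4$. Its modulus is then at least $(|\sigma|^2+v^2p^2)/C$, which dominates $R$. The same lower bound is immediate if $|p|\le v/2$ and $|\sigma|\ge3v|p|$.

In the remaining case put $p=v\beta$ and $\sigma=ivp\zeta$, so that $|\beta|\le1/2$ and $|\zeta|\le3$. Then
\[
\frac{\det Z}{v^2p^2}=1-\zeta^2+i\beta\zeta+\tilde R(\zeta,\beta).
\]
Here $\tilde R=\Ot(\gamma)$ is holomorphic for $|\zeta|\le4$, $|\beta|\le1$. By the reality of $Z$, $\tilde R(\zeta,0)$ is a real polynomial. Rouch\'e's theorem gives exactly two zeros,
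\[
\zeta_\pm(\beta)=i\beta/2\pm\sqrt{1-\beta^2/4}+\Ot(\gamma),
\]
which are holomorphic in $\beta$ and real at $\beta=0$. The Schwarz lemma then yields $\im\zeta_\pm=\beta/2+\Ot(\gamma|\beta|)$ for real $\beta$. Since $\re\sigma\ge0$ means $\beta\im\zeta\le0$, we have $|\zeta-\zeta_\pm|\ge|\beta|/3$. After division by $(\zeta-\zeta_+)(\zeta-\zeta_-)$ the function has no zeros, and it is bounded below by its minimum on $|\zeta|=4$. Thus $|\det Z|\ge p^4/C$.

As $|p|\ge\pi/L$, the inverse $\cL^{-1}$ is moderate for every admissible $p\ne0$. For $p=0$ we have $Z=\sigma(1+\Ot(\gamma^2))$, so $\sigma\cL^{-1}$ is holomorphic and $\Ot(1)$ on the disc. At $\sigma=0$ its range lies in $\ker\cL(0)$, which is spanned by $e_1,e_2$. A last use of the Schwarz lemma bounds $(1-\Pi)\cL^{-1}$. $\square$

{\it (e) States with arbitrary slip directions.} A {\it word} is a sequence $s_j=\pm1$, $j\in\mathbb Z$, with $s_{j+n}=-s_j$. There are $2^n$ words. Put $h_0=0$ and $h_{j+1}=h_j+s_j$. Choose a smooth $S$ with derivatives bounded independently of $d$, such that $|S|\le1$, $S(x+L)=-S(x)$ and $S=s_j$ for $|x-jd|\le d/2-1$. Define
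\[
\phi_s=\pi h_j+S\vartheta\ \text{ on }[(j-1)d,jd],\qquad U_s=\psi+\phi_s .
\]
The function $\phi_s$ is smooth and equals $\pi h_j+s_j(\phi-j\pi)$ for $|x-jd|\le d/2-1$. Also $\phi_s(x+L)=\pi h_n-\phi_s(x)$, and $h_n$ is even. Hence $U_s$ has period $2L$, and $U_s(x-L)=\psi-\phi_s$ modulo $2\pi$.

Equations (\ref{pair}) are invariant under exchange of $u_\pm$, under a common constant shift, and under separate shifts by $2\pi$. So $U_s$ solves (\ref{scalar}) exactly at distance at least $2$ from the midpoints $(j+\frac12)d$. Near the midpoints its residual is negligible by (\ref{local}).

Let $\cL_s$, $J_s$ and $e_{2,s}$ be defined as before, with $\phi_s$ in place of $\phi$.

{\bf Lemma 4.} {\it Estimate (\ref{key}) holds for $\cL_s$, $J_s$ and $e_{2,s}$, uniformly over all words.}

{\it Proof.} Let $G$ be $\cL_{22}$ with $\cos2\phi$ replaced by $1$. It has the form in Lemma 2, with $b=2\lambda/\eps+(1+e^{-\lambda L})/2$. Applying that lemma on arbitrarily long intervals gives $\|g\|_\infty\le2\|Gg\|_\infty$ for periodic $g$. As $G:C^1\to C^0$ is Fredholm of index zero, it has a moderate inverse. By (\ref{local}), the operators $\cL_{s,22}-G$ and $\cL_{s,21}$ and the second component of $J_s$ are negligible on $\Gamma$.

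Given $w=(f,g)$ and $\xi$, put
\[
\Phi=\cL_sw+J_s\xi,\qquad\Lambda=\|w\|_{C^1}+|\xi|+\|\Phi\|_\infty,\qquad\tilde g=g-G^{-1}\Phi_2 .
\]
Then $\tilde\Phi=\cL_s(f,\tilde g)+J_s\xi$ is bounded by a moderate multiple of $\|\Phi\|_\infty$. Its second component is $(G-\cL_{s,22})G^{-1}\Phi_2$. It follows that $G\tilde g$ is negligible on $\Gamma$, relative to $\Lambda$. By Lemma 2 and the equation, so are $\tilde g$ and $\tilde g'$ within distance $3$ of the midpoints.

Away from the midpoints, reversing a slip leaves $a_+$ and $\cos2\phi$ unchanged and multiplies $a_-$ and $\phi'$ by $S=\pm1$. Near the midpoints, $a_-$, $\phi'$, $\phi_s'$, $\tilde g$ and $\tilde g'$ are all negligible. Consequently
\[
\cL(f,S\tilde g)+J\xi=(\tilde\Phi_1,S\tilde\Phi_2),\qquad
\langle(f,S\tilde g),e_2\rangle=\langle(f,\tilde g),e_{2,s}\rangle,\qquad
\|\tilde g\|_{C^1}\le\|S\tilde g\|_{C^1},
\]
each up to a negligible multiple of $\Lambda$. We apply Lemma 3 to $(f,S\tilde g)$ and absorb these errors into the left side. $\square$

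{\it Proof of Theorem 3.} We first correct $U_s$ to an exact solution. In (\ref{scalar}) put $u(x)=\nu_1x+U(y)$, where $y=(1+\nu_2)x$ and $U$ has period $2L$. The equation becomes
\be\label{exact}
\frac2{\eps^2}\Big[\eps\nu_1+\eps(1+\nu_2)U'-F\big(U(y-(1+\nu_2)T)-U-\nu_1T\big)\Big]
+\tfrac12\sin\big(U-U(y-(1+\nu_2)L)+\nu_1L\big)=\mu .
\ee
We add the conditions $U-U_s\perp1$ and $U-U_s\perp U_s'$. The left side of (\ref{exact}) is a $C^1$ map from $C^1\times\mathbb R^2$ to $C^0$. At $(U_s,0)$ its derivative is
\[
(w,\nu)\mapsto\cL_s(0)w+(4L/\eps^2)J_s(0)\nu,
\]
where scalar functions are identified with pairs as in (\ref{blocks}). With the two conditions this derivative is Fredholm of index zero, so Lemma 4 gives it a moderate inverse.

Since $\|U_s\|_{C^2}$ is moderate, the derivative at a nearby point differs from that at $(U_s,0)$ by at most a moderate multiple of the distance. The residual is negligible. The contraction principle thus gives a smooth exact solution with $\|U-U_s\|_{C^1}$ and $|\nu|$ negligible.

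Next we locate the Floquet multipliers $e^{2L\lambda}$ of this solution, working in the variable $y$ and choosing $|\im2L\lambda|\le\pi$. The exact linearization differs negligibly from $\cL_s(\sigma)$ as a map $C^1\to C^0$ for $|\sigma|\le d$. The same is true of the corresponding $J$, because $\cL(\sigma)-\cL(0)$ contains no derivative. Hence (\ref{key}) holds for the exact linearization, with the exact neutral modes $1$ and $U'$.

Suppose that $w$ is an eigenfunction with $\re\sigma\ge0$ and $0<|\sigma|\le d$. Write $w=w^\perp+\xi_1+\xi_2U'$ with $w^\perp\perp1,U'$. Applying (\ref{key}) to $(w^\perp,\sigma\xi)$ gives $w=0$. At $\sigma=0$, (\ref{key}) shows that the kernel is spanned by $1$ and $U'$. It also excludes solutions $y(\xi_1+\xi_2U')+w$ with $\xi\ne0$ and periodic $w$, that is, Jordan chains. The multiplier $1$ therefore has algebraic multiplicity two.

It remains to exclude $\re\sigma\ge0$ with $|\sigma|>d$. The eigenvalue equation is (\ref{lin}), with negligible changes of its coefficients and shifts. Evaluating it at a maximum of $|w|$ gives $1-|z|\le\eps^2$, and hence $|1-z|\asymp\eps^2|\sigma|$. The symbol $2\eps^{-2}(1+i\eps q-ze^{i\eps q})$ has modulus at least
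\[
\max\Big\{2\eps^{-2}\big(\sqrt{1+\eps^2q^2}-1\big),\ 2\eps^{-2}|1-z|-|m(q)|\Big\}\ge(|\sigma|+|m(q)|)/C .
\]
Since $F'=1+O(\gamma\eps)$, all other terms together have $L^2$ norm at most $\|w\|_2+C\gamma(|\sigma|\|w\|_2+\|w\|_*)$. Thus $|\sigma|\le C$, as required.

For the full system (\ref{model}), the linearization leaves the subspace of equal components invariant. Differences between components decay at the rate (\ref{rate}), which here equals $1+o(1)$ at every instant. So, for any $N_1,N_2$, all multipliers except the double multiplier $1$ lie inside the unit circle.

The period of $\dot\theta$ given by (\ref{exact}) exceeds $\tau$. The time map over this period, with the common phase advance subtracted, is therefore smooth and has a compact derivative~\cite{Hale}. Modulo $2\pi$, the shifted copies of the state form a compact two-dimensional manifold of fixed points. A compact manifold of fixed points whose normal spectrum lies inside the unit circle attracts a neighborhood exponentially~\cite{Bates}. Each state is therefore stable.

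We now show that two words $s,s'$ that are not shifts of one another give distinguishable states. On any window of length $T$, each exact profile is negligibly close to a translate of $U_s$ or $U_{s'}$ plus a constant. Also $\psi=o(1)$ and $\phi=\phi_0+o(1)$. For any relative time shift there is an $l$ such that slip $j$ of the first profile is within $d/2$ of slip $j+l$ of the second, for all $j$.

The window contains $n$ consecutive intervals $|x-jd|\le d/8$. Since $s_js'_{j+l}$ has period $n$, one of them has $s'_{j+l}=-s_j$. Across this interval the first profile changes by $s_j\pi+o(1)$, while the second changes by at most $o(1)$ in that direction. Their difference varies by at least $\pi-o(1)>2$. We thus have at least $2^n/(2n)$ pairwise distinguishable stable states.

Changing the parameters (\ref{param}) by less than $e^{-d}$ alters (\ref{exact}) and its linearization negligibly, so all conclusions hold on an open set. On this set $c>1$ and $M\le3nd^{4A+1}$. Given $M_0$, take $d=(\ln M_0)^2$ and let $n$ be the largest even integer below $M_0/(3d^{4A+1})$. Then $n\le e^{\sqrt d}$, and the theorem follows with $C_0=8A+3$. $\square$

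{\it Conclusions and discussion.} We have determined two limits of complete synchronization with delayed positive and negative couplings. Under dominant negative coupling, no choice of the two delays and no modulation of the common frequency can lower the necessary delay below $\tau_*$. For long delays, the largest number of distinguishable stable states compatible with $M\le M_0$ lies between $\exp[M_0/(\ln M_0)^{C_0}]$ and $3^{2M_0+1}$. In the previously solved delay configurations it is at most $9M_0+4$. All the constructed states have order parameter of modulus one and satisfy the criterion of Ref.~\cite{Wu} at every instant. They differ only in the history of the common phase.

The construction is asymptotic and uses parameters that depend on $M_0$. In particular, $c$ is of the order of a power of $\ln M_0$, and the parameter set we obtain is very small. We have not estimated basins of attraction or robustness to noise. It remains open whether the logarithmic factor can be removed, and whether comparable growth occurs at fixed couplings as the delays tend to infinity. For networks with excitation and inhibition, the example shows that a weak second pathway can let a fully synchronized population store a number of bits almost proportional to its loop delay.

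\end{document}
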